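# A Sharp Power Law for Multi-task Bayesian Optimization via Matrix Hypercontractivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Bayesian optimization rests on the hope that correlated functions are cheaper to optimize together than separately. We determine how much cheaper they can be. Let $n$ tasks be drawn from a multi-task Gaussian process, and let $\rho<1$ bound the fraction of any task's variance that the others explain. Suppose the best single-task policy needs $Q$ queries to reach simple regret $\epsilon$. We prove that every multi-task policy then needs $\max\{Q/n,\ \epsilon^{\rho}Q^{1-\rho}\}$ queries per task, up to subpolynomial factors and a logarithmic change in $\epsilon$. The bound holds for each input kernel, mean function and noise level individually, and its exponents are optimal. In particular, for RBF and Matérn kernels with a short length-scale, related tasks reduce the effective dimension from $d$ to $(1-\rho)d$, a gain that information-gain bounds cannot detect. The main tool is a new hypercontractive inequality for matrix-valued functions.

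**Keywords:** Bayesian Optimization, Multi-task Optimization, Query Complexity, Hypercontractivity

## 1. Introduction

Design problems often come in families: filters for several wavelengths, or one model tuned on several datasets. Dai, Song and Yue (2020) model such a family by a multi-task Gaussian process and query every task once per round. In their experiments, sharing data lowers the simple regret. Their analysis aims at a no-regret guarantee and does not measure this advantage.

We ask how large the advantage can be when both sides play optimally. Existing theory suggests a constant factor. Unless a task is almost determined by the others, sharing changes posterior variances and the maximum information gain only by constants.

The true answer is a power law. If the other tasks explain a fraction $\rho$ of the variance, a cost of $Q$ queries can fall to about $Q^{1-\rho}$. Our main theorem shows that it can fall no further, for any kernel and any number of tasks. The theorem compares the two Bayes-optimal costs on the same prior, although neither has a known formula. We prove it by converting any multi-task policy into a single-task policy that replaces the related tasks by imaginary ones.

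## 2. Related Works

### 2.1 Multi-task Gaussian Processes

We use the product covariance of Bonilla et al. (2008). Its benefit for regression was studied by Chai (2009) and by Ashton and Sollich (2012), who found that other tasks can be of little asymptotic use unless the correlation is close to one. Optimization turns out to behave differently.

### 2.2 Multi-task Bayesian Optimization

Swersky et al. (2013) demonstrated the practical value of sharing across tasks. Regret bounds in the style of Srinivas et al. (2012), which depend on the tasks through information gain, appear in Krause and Ong (2011), Deshmukh et al. (2017), Chowdhury and Gopalan (2021) and Sessa et al. (2023). Closest to our question, Lin et al. (2026) bound the regret after transfer by the information gain of the difference between source and target. In the product model with fixed $\rho<1$, information gain improves by at most a constant factor (Section 5.2). Larger minimax gains are known for tasks that lie exactly in a low-dimensional subspace (Yang et al., 2022), which corresponds to $\rho=1$. We know of no earlier sharp comparison of the optimal multi-task and single-task costs that holds for every kernel.

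We do not use Theorem 1 of Dai et al. (2020), which fails as stated. For $n$ identical tasks on two independent points with slightly different means, their algorithm has first-round regret of constant order with constant probability, while the bound is $O(\log n/\sqrt n)$. Their Lemma 5 omits the dependence among observations in the same round.

### 2.3 Hypercontractivity and Other Tools

Gaussian hypercontractivity is due to Nelson (1973), and its derivation from a logarithmic Sobolev inequality to Gross (1975). It yields lower bounds for near-neighbor search (Motwani et al., 2007; Andoni et al., 2017), which resemble our problem when the points of the domain are independent. General kernels require matrices. Ben-Aroya et al. (2008) proved a matrix-valued inequality for Schatten norms. We need one that also exploits an operator bound on the mean, and derive it from the matrix logarithmic Sobolev inequality (Gao et al., 2020; Li et al., 2020).

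We borrow three further ideas. Running an adaptive policy on an independent sample is a standard device for adaptivity gaps (Gupta et al., 2017). Our anti-concentration lemma is a variant of Nazarov's (2003) estimate for polytopes. Our matching upper bound uses classical two-stage screening (Cochran, 1951).

## 3. The Rehearsal Algorithm

The domain $\mathcal X$ has $N\ge2$ points. The tasks $f^1,\dots,f^n$ are jointly Gaussian, with arbitrary means $\mu^i$ and
$$\operatorname{Cov}(f^i(x),f^j(x'))=k_X(x,x')K_{ij},$$
where $k_X(x,x)\le1$ and $K$ is a correlation matrix. A query returns a function value plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$. All policies know the prior.

Write $f^{-i}$ for the tasks other than $i$. We measure relatedness by a number $\rho<1$ such that
$$\operatorname{Cov}(f^i\mid f^{-i})\succeq(1-\rho)\operatorname{Cov}(f^i)\qquad\text{for all }i.\tag{1}$$
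For invertible $K$, this says that each squared multiple correlation $1-1/(K^{-1})_{ii}$ is at most $\rho$. It holds for every $n$ if $K_{ij}=\rho$ whenever $i\neq j$.

A policy queries each task once per round and finally recommends points $\hat x^1,\dots,\hat x^n$. Its *regret* is
$$\frac1n\sum_{i=1}^n\mathbb E\big[\max f^i-f^i(\hat x^i)\big].$$
For $\sigma=0$, this matches the regret of the best queried points up to one round. For any $\sigma$, recommending a uniformly random past query gives the average cumulative regret, so our lower bounds cover that quantity too.

Let $T_{\rm MT}(\epsilon)$ be the least number of rounds in which regret $\epsilon$ is achievable. Let $T_{\rm ST}(\epsilon)$ be the same when each task has its own policy, which sees only that task's data.

Given a $T$-round multi-task policy $\mathcal A$, we define a single-task policy for task $i$.

**Rehearsal$(\mathcal A,m,p)$.** Repeat the following stage $p$ times.

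1. Draw $m$ independent imaginary copies of $(f^1,\dots,f^n)$ from the posterior given the real observations of $f^i$ so far.
2. Run $\mathcal A$ from its beginning on each copy, with simulated noise.
3. Query the real $f^i$ at the $mT$ points where these runs queried task $i$, counting repetitions.

Then recommend a maximizer of the posterior mean of $f^i$. The algorithm makes $pmT$ queries and never observes another real task.

## 4. Theoretical Analysis

We state the main result and its key lemma here. The proofs are in Appendix A.

**Theorem 1** *Let $0<\rho<\tau<1$. There is a constant $C=C(\rho,\tau)$ with the following property. Assume (1), and let $\mathcal A$ have regret at most $\epsilon\in(0,1]$ after $T\ge1$ rounds. Put*
$$L=\log\frac{8NT}{\epsilon},\qquad \epsilon'=\frac{88L}{1-\rho}\,\epsilon .$$
*Then Rehearsal has regret at most $\epsilon'$ for some*
$$p\le CL^6,\qquad m\le e^{C\log^2L}\,(T/\epsilon)^{\tau/(1-\tau)} .$$
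*Moreover, with $Q=T_{\rm ST}(\epsilon')$,*
$$T\ \ge\ \max\Big\{\frac Qn,\ \ e^{-C\log^2L}\,\epsilon^{\tau}Q^{1-\tau}\Big\}.\tag{2}$$

The constant does not depend on the kernel, means, noise or number of tasks. If $Q\to\infty$, $\epsilon=Q^{-o(1)}$ and $\log N$ is polylogarithmic in $Q$, then (2) becomes
$$T\ge\max\{Q/n,\ Q^{1-\rho-o(1)}\}.$$

Only the term $Q/n$ uses the product form of the covariance. The rest holds for any jointly Gaussian tasks with variances at most one that satisfy (1). It holds even if the policy for task $i$ is given all other tasks exactly and for free. It therefore also limits sequential multi-task methods, warm starts and free low-fidelity simulators.

The proof has three steps.

1. A policy with small regret must reduce the variance at the maximizer of an independent sample that shares the same related tasks.
2. The union of $m$ runs with imaginary related tasks achieves a constant fraction of this reduction.
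3. Each such reduction contracts a potential comparable to the regret.

The exponent comes from the second step. Represent the maximizer by a feature vector $u$. Small eigenvalues of $\mathbb E\,uu^\top$ mean that many directions must be searched. The next lemma says that side information can raise eigenvalues of size $a$ only to about $a^{1-\rho}$.

**Lemma 2** *Let $0<\rho<\tau<1$. Let $\theta,\zeta$ be independent standard Gaussian vectors and $g=\sqrt\rho\,\theta+\sqrt{1-\rho}\,\zeta$. Let the vector $u=u(\theta)$ take at most $N$ values, with*
$$\|u\|\le1,\qquad \mathbb E\,uu^\top\preceq aI,\qquad \mathbb E\|u\|^2\le w,\qquad a,w\in(0,1].$$
*Let $\ell\ge\max\{2,\log(N/a),\log(N/w)\}$. There is $\alpha\in[c(\rho,\tau)/\log\ell,\,1]$, depending only on $\rho,\tau,\ell$, such that*
$$\mathbb E\operatorname{tr}\Big[\big(\mathbb E[uu^\top\mid g]\big)^{1+\alpha}\Big]\le 4e^4\,w\,a^{(1-\tau)\alpha}.$$

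Unlike in the scalar case, some dependence on $N$ is unavoidable. For $u=\theta/\|\theta\|$ in high dimension $d$, we have $a=1/d$, yet $\mathbb E[uu^\top\mid g]$ typically has an eigenvalue close to $\rho$.

## 5. Matching Examples

### 5.1 The Exponents Are Optimal

**Theorem 3** *Fix $\rho\in(0,1)$ and $\nu>0$. Let $N\to\infty$, $n=N^{\nu+o(1)}$, and $K_{ij}=\rho$ for $i\ne j$.*

*(a) Suppose the means are zero, $k_X(x,x)=1$, the largest eigenvalue of the kernel matrix is $N^{o(1)}$, and $\sigma$ is fixed. Then $T_{\rm ST}(\epsilon)=N^{1+o(1)}$ for $N^{-o(1)}\le\epsilon\le O(1)$, and*
$$T_{\rm MT}(\epsilon)=N^{1-\min\{\nu,\rho\}+o(1)}\qquad\text{for }N^{-o(1)}\le\epsilon\le1/\log N .$$

*(b) Fix $\beta>0$ with $(1+\beta)\rho<1$, and let $\sigma=0$. Suppose each task has $N$ independent standard normal values and one further point of known value $t=\sqrt{2(1+\beta)\log N}$. Put $\pi_N=N\,\mathbb E(Z-t)_+=N^{-\beta+o(1)}$, where $Z\sim\mathcal N(0,1)$. Then $T_{\rm ST}(\epsilon)=(1-o(1))N$ for $\epsilon=o(\pi_N)$, and*
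$$T_{\rm MT}(\pi_N/\log^2N)=N^{1-\min\{\nu,(1+\beta)\rho\}+o(1)} .$$

The proof is in Appendix B. Part (a) shows that the exponents of $n$ and $Q$ in (2) are optimal as $\tau\downarrow\rho$. Part (b) does the same for the exponent of $\epsilon$.

For a concrete case, take an RBF or Matérn kernel on $[0,1]^d$ with length-scale $h\to0$. Use a grid of spacing $h/\log^b(1/h)$, for any fixed $b\ge0$. Then $N=h^{-d+o(1)}$ and the row sums of the kernel matrix are polylogarithmic, so part (a) applies. With $n=h^{-\rho d+o(1)}$ tasks,
$$T_{\rm ST}=h^{-d+o(1)},\qquad T_{\rm MT}=h^{-(1-\rho)d+o(1)} .$$
By Theorem 1, no number of additional tasks improves this exponent.

### 5.2 Information Gain Misses the Effect

For $\sigma>0$, let $\gamma_T$ be the maximum information gain of $T$ joint rounds, and $\gamma_T^i$ that of task $i$ alone. Then
$$(1-\rho)\sum_i\gamma_T^i\le\gamma_T\le\sum_i\gamma^i_T .$$
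The upper bound is Lemma 2 of Dai et al. (2020). For the lower bound, let $y^i$ be the observations of task $i$ under a fixed design. The chain rule for entropy gives $H(y^1,\dots,y^n)\ge\sum_iH(y^i\mid f^{-i})$. Now apply (1) and $\log(1+(1-\rho)z)\ge(1-\rho)\log(1+z)$.

Thus information gain changes by a constant factor in examples where the optimal cost changes polynomially.

### 5.3 Some Loss in Regret Is Necessary

Take independent points, $\sigma=0$ and $\nu>1$ in part (a). For any fixed $\rho''<\rho$ and large $N$, one round of the screening in Appendix B, followed by recommending the highest score, achieves expected value at least $\sqrt{2\rho''\log N}$. By (11) below, a single-task policy needs $N^{\rho''-o(1)}$ queries to match this. Dividing all values by $\sqrt{2\log N}$ shows that $\epsilon'$ cannot be replaced by $\epsilon$ in Theorem 1.

## 6. Conclusion and Future Work

Related tasks that explain a fraction $\rho$ of the variance can remove a fraction $\rho$ of the exponent in the cost of optimization. Standard kernels attain this gain, and at subpolynomial accuracy no kernel exceeds it in the sense of Theorem 1. Our results assume a known prior and concern simple regret. The sharp comparison for cumulative regret remains open, as does the smallest possible ratio $\epsilon'/\epsilon$.

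## Appendix A. Proofs

Constants $c,C$ depend only on $\rho$ and $\tau$. Put $B=\sqrt{2L}$, and note that $L>e$ and $Ne^{-L}\le\epsilon/8$. Ties between maximizers are broken by a fixed order on $\mathcal X$. The Ornstein–Uhlenbeck semigroup is
$$P_tG(z)=\mathbb E\,G\big(e^{-t}z+\sqrt{1-e^{-2t}}\,\zeta\big).$$

### A.1 Two Gaussian Inequalities

The first inequality is known (Li et al., 2020). We recall its short proof.

**Lemma 4** *Let $G$ be a smooth map from $\mathbb R^d$ to positive definite matrices, such that $G$, $G^{-1}$ and the derivatives of $G$ are bounded. Under the standard Gaussian measure,*
$$\mathbb E\operatorname{tr}(G\log G)-\operatorname{tr}(\mathbb EG\,\log\mathbb EG)\le\frac12\,\mathbb E\sum_k\operatorname{tr}(\partial_kG\;\partial_k\log G).$$

**Proof** We have $\operatorname{tr}(\partial_kG\,\partial_k\log G)=\mathcal Q(G,\partial_kG)$, where
$$\mathcal Q(G,X)=\int_0^\infty\operatorname{tr}\big[X(G+sI)^{-1}X(G+sI)^{-1}\big]\,ds.$$
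Lieb (1973) proved that $\mathcal Q$ is jointly convex in $G\succ0$ and symmetric $X$. Integration by parts, the identity $\partial_kP_t=e^{-t}P_t\partial_k$ and Jensen's inequality give
$$-\frac d{dt}\mathbb E\operatorname{tr}(P_tG\log P_tG)=e^{-2t}\,\mathbb E\sum_k\mathcal Q(P_tG,P_t\partial_kG)\le e^{-2t}\,\mathbb E\sum_k\mathcal Q(G,\partial_kG).$$
Integrate over $t\ge0$. ■

Let $f$ be a Gaussian vector on $\mathcal X$ with mean $\mu$, variances at most one and maximizer $x^*$. Let $s(x,x')\le2$ be the standard deviation of $f(x)-f(x')$. Define
$$r=\mathbb E\max f-\max\mu,\qquad D=\mathbb E[f(x^*)-\mu(x^*)],\qquad W=\min_{x_0}\mathbb E\,s(x^*,x_0).$$
Here $r$ is the regret of the best immediate recommendation, and $W$ will be our potential.

**Lemma 5** *Let $X$ be a random point of $\mathcal X$, with arbitrary dependence on $f$.*

*(i) For every $x_0$, $\ \mathbb E[f(X)-\mu(X)]\le B\,\mathbb E\,s(X,x_0)+\epsilon$.*

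*(ii) If $x_0$ maximizes $\mu$, then $\ \mathbb E\,s(X,x_0)\le B\big(4r+\epsilon+\mathbb E[\max f-f(X)]\big)$.*

*In particular,*
$$r\le D\le BW+\epsilon,\qquad W\le B(4r+\epsilon).\tag{3}$$

**Proof** Write
$$h(x)=f(x)-f(x_0)=b_x+s_x\langle e_x,\theta\rangle,$$
where $s_x=s(x,x_0)$, $\|e_x\|=1$ and $\theta$ is standard Gaussian.

For (i), use
$$s_X\langle e_X,\theta\rangle\le Bs_X+2\sum_x(\langle e_x,\theta\rangle-B)_+ .$$
The left side has mean $\mathbb E[f(X)-\mu(X)]$. The last term has mean at most $2Ne^{-L}\le\epsilon$.

In (ii) all $b_x\le0$. We claim that
$$\mathbb E\max_x\big(h(x)+s_x/B\big)\le5\,\mathbb E\max h+\epsilon .\tag{4}$$
Both maxima are nonnegative, since $h(x_0)=0$. Let $\mathcal G=\{\max_x\langle e_x,\theta\rangle\le B\}$. Outside $\mathcal G$, the maximum on the left is at most $4\max_x\langle e_x,\theta\rangle$. This part contributes at most $4Ne^{-L}\le\epsilon$.

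Fix $y>0$ and define
$$U(\theta)=\max_{x:\,s_x>0}\big[\langle e_x,\theta\rangle-(y-b_x)/s_x\big],$$
with first maximizer $x(\theta)$. (If all $s_x=0$, then (4) is trivial.) The two maxima in (4) exceed $y$ exactly when $U>-1/B$ and $U>0$, respectively.

Consider the map $\theta\mapsto\theta+e_{x(\theta)}/B$. It raises the score of $x(\theta)$ by $1/B$ and every other score by at most $1/B$. Hence it preserves $x(\theta)$ and raises $U$ by $1/B$. It is therefore injective, and it is a translation on each piece. On $\mathcal G$ it multiplies the Gaussian density by at least $e^{-1-1/(2B^2)}\ge1/5$. Thus
$$\mathbb P(U>-1/B,\ \mathcal G)\le5\,\mathbb P(U>0).$$
Integrating over $y$ proves (4).

Part (ii) follows from (4), because $\mathbb E\max h=r$ and $\mathbb E\,h(X)=r-\mathbb E[\max f-f(X)]$. Taking $X=x^*$ gives (3). ■

### A.2 From Small Regret to Variance Reduction

Fix a task and write $f=f^i$. We first put the other tasks in a standard form.

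**Lemma 6** *Condition (1) for task $i$ still holds under the posterior at every stage of Rehearsal. Under any Gaussian law satisfying it, we can write $f(x)=\mu(x)+\langle\phi_x,\theta\rangle$ with $\theta$ standard Gaussian, and generate $f^{-i}$, with the correct joint law, from*
$$g=\sqrt\rho\,\theta+\sqrt{1-\rho}\,\zeta$$
*and independent randomness.*

**Proof** Suppose $f$ has covariance $\Sigma$ and is observed at $x_1,\dots,x_k$. The posterior variance of $v^\top f$ is
$$\min_{z\in\mathbb R^k}\ \Big(v-\sum_jz_j\mathbf 1_{x_j}\Big)^{\!\top}\Sigma\Big(v-\sum_jz_j\mathbf 1_{x_j}\Big)+\sigma^2\|z\|^2 ,$$
also when the points were chosen adaptively. Replacing $\Sigma$ by a matrix $\succeq(1-\rho)\Sigma$ leaves at least a fraction $1-\rho$ of this value. This proves the first claim.

Choose the $\phi_x$ to span their space, so that $\theta$ is an affine function of $f$. Then $\bar\theta=\mathbb E[\theta\mid f^{-i}]$ has covariance $V\preceq\rho I$, and $\operatorname{Cov}(\theta,\bar\theta)=V$. For a fresh standard Gaussian $\zeta'$, the vector
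$$\rho^{-1/2}Vg+(V-V^2/\rho)^{1/2}\zeta'$$
has the same joint law with $\theta$ as $\bar\theta$ does. Given $\bar\theta$, the tasks $f^{-i}$ are independent of $\theta$, so they can be sampled from their conditional law. ■

A run of $\mathcal A$ can therefore be viewed as a randomized policy that receives $g$ and makes $T$ queries to $f$.

For a multiset $S\subseteq\mathcal X$, put
$$G_S=\sum_{x\in S}\phi_x\phi_x^\top,\qquad M_S=G_S(G_S+\sigma^2I)^{-1},$$
using pseudo-inverses when $\sigma=0$. Observing $f$ on $S$ leaves $\theta$ with covariance $I-M_S$. We have $0\preceq M_S\preceq I$ and $\operatorname{tr}M_S\le|S|$.

Let $x_0$ attain the minimum in $W$, and set
$$v_x=\phi_x-\phi_{x_0},\qquad u_x=\frac{v_x}{\sqrt{2\|v_x\|}},\qquad\kappa=\frac{(1-\rho)^2}{3600L^4},$$
with $u_x=0$ if $v_x=0$. Then $\|u_x\|\le1$ and $\mathbb E\|u_{x^*}\|^2=W/2$.

**Lemma 7** *Suppose a policy receives $g$, adaptively queries a multiset $S$ of size $T$, and has regret $\epsilon_0$. Assume*
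$$(1-\rho)D\ge22L(\epsilon_0+\epsilon).\tag{5}$$
*Let $(\theta',g)$ have the law of $(\theta,g)$, with $\theta'$ independent of $S$ given $g$. Let $X$ be the maximizer associated with $\theta'$. Then*
$$\mathbb E\,u_X^\top M_Su_X\ge\kappa W/2,\qquad W\ge D/(2B)\ge2\epsilon .$$

**Proof** Let $H$ be the full transcript, including $g$ and the policy's randomness. Given $H$, the vector $\theta$ is Gaussian with some mean $\hat\theta$ and covariance $(1-\rho)I-M'_S$, where
$$M_S'=(1-\rho)^2G_S\big((1-\rho)G_S+\sigma^2I\big)^{-1}\preceq M_S .$$
Given $(H,\theta)$, draw $\omega\sim\mathcal N(0,M'_S)$, and define
$$\theta'=\sqrt\rho\,g+\omega+(\theta-\hat\theta).$$
Given $H$, this vector has law $\mathcal N(\sqrt\rho\,g,(1-\rho)I)$. So it is independent of $H$ given $g$, and it realizes the joint law in the statement.

Put $\Delta=\mathbb E\langle\phi_X,\omega\rangle$. Given $g$, the vector $\hat\theta-\sqrt\rho\,g$ is centered and independent of $X$. Since $\theta$ and $\theta'$ have the same law,
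$$\mathbb E[\max f-f(X)]=\mathbb E\langle\phi_X,\theta'-\theta\rangle=\Delta .$$
In particular $\Delta\ge0$. Since $\mathbb E[g\mid\theta']=\sqrt\rho\,\theta'$, we also have
$$\mathbb E\langle\phi_X,\theta-\hat\theta\rangle=\mathbb E\langle\phi_X,\theta'-\sqrt\rho\,g\rangle-\Delta=(1-\rho)D-\Delta .$$

Apply both parts of Lemma 5 to the law of $f$ given $H$, and average. The mean of the posterior value of $r$ is at most $\epsilon_0$, so
$$(1-\rho)D-\Delta\le2L(4\epsilon_0+\epsilon+\Delta)+\epsilon .$$
Next apply Lemma 5(i), given $H$, to $x\mapsto\langle\phi_x,\omega\rangle$. With $J=\mathbb E\sqrt{v_X^\top M_Sv_X}$, this gives $\Delta\le BJ+\epsilon$. Together,
$$(1-\rho)D\le3LBJ+11L(\epsilon_0+\epsilon).$$

By (5), $J\ge(1-\rho)D/(6LB)$. By (3) and (5),
$$2\epsilon\le D/(2B)\le W\le5BD.$$
Hence $J\ge(1-\rho)W/(60L^2)=\sqrt\kappa\,W$. Finally, Cauchy–Schwarz gives $J^2\le2W\,\mathbb E\,u_X^\top M_Su_X$. ■

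### A.3 Removing the Related Tasks

**Lemma 8** *There is an integer $m\le e^{C\log^2L}(T/\epsilon)^{\tau/(1-\tau)}$, depending only on $\rho,\tau,N,T,\epsilon$, with the following property. Let $u=u(\theta)$ take at most $N$ values, with $\|u\|\le1$ and $w=\mathbb E\|u\|^2\ge\epsilon$. Let $S$ be a random multiset of size $T$, independent of $\theta$ given $g$, such that $\mathbb E\,u^\top M_Su\ge\kappa w$. If $S'$ is the union of $m$ independent copies of $S$, drawn independently of $\theta$, then*
$$\mathbb E\,u^\top M_{S'}u\ge\kappa w/8 .$$

**Proof** For a constant $C_1\ge1$ chosen below, set
$$\Gamma=e^{C_1\log^2L},\quad a_0=\Big(\frac{\epsilon}{T\Gamma^2}\Big)^{\frac1{1-\tau}},\quad b=\frac{a_0^\tau}{\Gamma^2},\quad m=\lceil2/b\rceil,\quad\ell=\log\frac N{a_0}.$$
Then $m$ has the stated size, $a_0\le w$ and $\ell\ge2$. Let $\bar M=\mathbb EM_S$, and let $\Pi$ project onto its eigenspaces with eigenvalues at least $b$. Put $u_-=(I-\Pi)u$.

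*Step 1: rarely measured directions contribute little.* Split the range of $I-\Pi$ by the eigenvalues of $\mathbb E\,u_-u_-^\top$. Let $\Pi_0$ correspond to $[0,a_0]$, and let $\Pi_j$ correspond to $(2^{j-1}a_0,2^ja_0]$ for $j\ge1$. At most $3\ell$ of these projections are nonzero. Put $a_j=\min\{1,2^ja_0\}$.

We have $\operatorname{tr}(\bar M\Pi_0)\le T$. For $j\ge1$, the rank of $\Pi_j$ is at most $2w/a_j$, so $\operatorname{tr}(\bar M\Pi_j)\le2bw/a_j$. In both cases,
$$a_j^{1-\tau}\operatorname{tr}(\bar M\Pi_j)\le2w/\Gamma^2 .$$

Let $F_j=\mathbb E[\Pi_juu^\top\Pi_j\mid g]$, and let $\alpha$ be given by Lemma 2. For every $z>0$,
$$F_j\preceq z\Pi_j+z^{-\alpha}F_j^{1+\alpha}.$$
Take $z=\Gamma a_j^{1-\tau}$. Conditional independence and Lemma 2, applied to $\Pi_ju$, give
$$\mathbb E\,(\Pi_ju)^\top M_S(\Pi_ju)=\mathbb E\operatorname{tr}(M_SF_j)\le\frac{2w}\Gamma+4e^4w\Gamma^{-\alpha}\le Cw\Gamma^{-\alpha}.$$
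The map $y\mapsto(\mathbb E\,y^\top M_Sy)^{1/2}$ is a seminorm on random vectors. Summing over $j$ yields
$$\mathbb E\,u_-^\top M_Su_-\le C\ell^2\,\Gamma^{-\alpha}w .$$

Now $\ell\le3C_1L/(1-\tau)\le L^{C_2}$, where $C_2=1+\log(3C_1/(1-\tau))$. Hence $\ell^2\Gamma^{-\alpha}\le L^{2C_2-cC_1/C_2}$. Since $C_2$ grows only logarithmically in $C_1$ and $L>e$, a large enough $C_1=C_1(\rho,\tau)$ ensures $\mathbb E\,u_-^\top M_Su_-\le\kappa w/4$. The triangle inequality then gives
$$\mathbb E\|\Pi u\|^2\ge\mathbb E\,(\Pi u)^\top M_S(\Pi u)\ge\kappa w/4 .\tag{6}$$

*Step 2: independent copies cover the remaining directions.* Let $Y=\sum_{k=1}^mM_{S_k}$, where the $S_k$ are the copies. Then
$$M_{S'}\succeq Y(I+Y)^{-1}.$$
For $\sigma>0$, this follows from $G_{S'}/\sigma^2\succeq Y$ and the operator monotonicity of $z/(1+z)$. For $\sigma=0$, it holds because $M_{S'}$ projects onto the range of $Y$.

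For fixed vectors $v,y$, completing the square gives
$$v^\top Y(I+Y)^{-1}v\ge2y^\top Yv-y^\top(Y+Y^2)y .$$
With $\bar Y=m\bar M$, independence and $M_S^2\preceq M_S$ give $\mathbb EY^2\preceq\bar Y+\bar Y^2$. Take expectations with $y=(2I+\bar Y)^{-1}v$. Since $mb\ge2$,
$$\mathbb EM_{S'}\succeq\bar Y(2I+\bar Y)^{-1}\succeq\Pi/2 .$$
Combine this with (6) and the independence of $S'$ and $u$. ■

### A.4 Proof of Theorem 1

Fix task $i$, and let $\epsilon_i$ be the regret of $\mathcal A$ on it. Let $r_k,D_k,W_k$ refer to the posterior of $f^i$ after $k$ stages, and let $\mathbb E_k$ denote conditional expectation at that time. Let $\epsilon_{i,k}$ be the regret on task $i$ of a fresh run of $\mathcal A$ on tasks drawn from the current posterior. Such a draw is unconditionally distributed as the prior, so $\mathbb E\,\epsilon_{i,k}=\epsilon_i$.

Put the current posterior in the form of Lemma 6. Conditionally on the past, the next batch $S'$ is independent of $f^i$. Keeping the point $x_0$ in the definition of $W_{k+1}$ gives
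$$\mathbb E_kW_{k+1}\le\mathbb E_k\sqrt{\|v_{x^*}\|^2-v_{x^*}^\top M_{S'}v_{x^*}}\le W_k-\mathbb E_k\,u_{x^*}^\top M_{S'}u_{x^*}.$$

If (5) holds with $\epsilon_0=\epsilon_{i,k}$, then Lemma 7, followed by Lemma 8 applied to $\theta'$, shows that the decrease is at least $\kappa W_k/16\ge\kappa D_k/(32B)$. Otherwise the decrease is nonnegative. In either case,
$$r_k\le D_k\le\frac{22L}{1-\rho}(\epsilon_{i,k}+\epsilon)+\frac{32B}\kappa\big(W_k-\mathbb E_kW_{k+1}\big).\tag{7}$$

Let $\delta_i=22L(\epsilon_i+\epsilon)/(1-\rho)$ and $p=\lceil640L^2/\kappa\rceil\le CL^6$. Suppose that $\mathbb Er_p>2\delta_i$. More data cannot increase the expected regret of the best recommendation, so $\mathbb Er_k>2\delta_i$ for all $k\le p$. Then (3) gives $\mathbb EW_k\le5B\,\mathbb Er_k$, and (7) gives
$$\mathbb EW_k-\mathbb EW_{k+1}\ge\frac{\kappa}{64B}\,\mathbb Er_k\ge\frac\kappa{640L}\,\mathbb EW_k .$$
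Thus $\mathbb EW_p\le2e^{-L}\le\epsilon$. By (3), $\mathbb Er_p\le(B+1)\epsilon\le\delta_i$, a contradiction.

Hence $\mathbb Er_p\le2\delta_i$, and averaging over $i$ gives regret at most $\epsilon'$. It follows that $Q\le pmT$, which rearranges to the second term of (2) after enlarging $C$.

For the first term, write
$$f^j=\mu^j+K_{ji}(f^i-\mu^i)+h^j .$$
By the product form of the covariance, $(h^j)_j$ is independent of $f^i$, so a single-task policy can sample it. To simulate a query to $f^j$ at $x$, the policy queries $f^i$ at $x$, receives $y$, and returns
$$\mu^j(x)+K_{ji}(y-\mu^i(x))+h^j(x)+\sigma\sqrt{1-K_{ji}^2}\;Z$$
with a fresh standard normal $Z$. This reproduces $\mathcal A$ exactly with $nT$ queries. So $Q\le T_{\rm ST}(\epsilon)\le nT$. ■

### A.5 Proof of Lemma 2

We follow Gross's interpolation. For matrices, the Dirichlet form it produces does not control the one in Lemma 4 at pairs of widely separated eigenvalues. The finite range of $u$ will control those pairs.

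Let $t_1=\frac12\log(1/\rho)$. Fix $\eta\in(0,\min\{1,t_1\})$, depending only on $\rho$ and $\tau$, so small that
$$\frac{1-(\rho e^{2\eta})^{1/(1+\eta)}}{1+\eta}\ge1-\tau .\tag{8}$$
Put $\Lambda=\ell/\eta$ and $\alpha=\eta/(2\log\Lambda)$. For $t\in[\eta,t_1]$, define
$$\alpha_t=\alpha\,e^{-2(t_1-t)/(1+\eta)},\qquad q=1+\alpha_t .$$
Then $c/\log\ell\le\alpha\le\eta$ and $\alpha_t'=2\alpha_t/(1+\eta)$.

Let $u_x$ range over the values of $u$, and let $\chi_x$ be the indicator of $\{u=u_x\}$. Work on the span of these values, which we may assume is nonzero. Define
$$w_x=P_t\chi_x+e^{-\ell},\qquad F=F_t=\sum_xw_x\,u_xu_x^\top .$$
This map is smooth and uniformly positive definite, with bounded derivatives. Since $Ne^{-\ell}\le\min\{a,w\}$,
$$F\preceq2I,\qquad\mathbb EF\preceq2aI,\qquad\mathbb E\operatorname{tr}F\le2w .$$
Also $\mathbb E[uu^\top\mid g]\preceq F_{t_1}(g)$. It therefore suffices to bound $\mathcal Z(t)=\mathbb E\operatorname{tr}F_t^{\,q}$ at $t=t_1$.

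*Step 1: a gradient bound.* Let $0\le\chi\le1$ and $y=\mathbb E\chi(\zeta)>0$. For a unit vector $v$ and $z>0$, Jensen's inequality gives
$$\exp\big(z\,\mathbb E[\langle v,\zeta\rangle\chi(\zeta)]/y\big)\le e^{z^2/2}/y.$$
Optimizing yields $\|\mathbb E\,\zeta\chi(\zeta)\|^2\le2y^2\log(1/y)$. Gaussian integration by parts then gives, with $y=P_t\chi_x$,
$$\|\nabla w_x\|^2\le\frac{2y^2\log(1/y)}{e^{2t}-1}\le\frac{\ell}{t}\,w_x^2\le\Lambda w_x^2 .$$
For $y<e^{-\ell}$, the middle inequality uses that $y^2\log(1/y)$ is increasing on $(0,e^{-\ell}]$.

For each coordinate $k$, the matrix
$$\sum_x\begin{pmatrix}w_x&\partial_kw_x\\\partial_kw_x&(\partial_kw_x)^2/w_x\end{pmatrix}\otimes u_xu_x^\top$$
is positive semidefinite. Taking Schur complements and summing over $k$ gives
$$\sum_k(\partial_kF)F^{-1}(\partial_kF)\preceq\Lambda F.$$
At a given point, let $\lambda_i$ be the eigenvalues of $F$, and put $c_{ij}=\sum_k(\partial_kF)_{ij}^2$ in an orthonormal eigenbasis. The diagonal entries of the last inequality read
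$$\sum_jc_{ij}/\lambda_j\le\Lambda\lambda_i .\tag{9}$$

*Step 2: comparing two Dirichlet forms.* The divided-difference formula for derivatives of matrix functions gives
$$\mathcal E:=\sum_k\operatorname{tr}\big(\partial_kF\;\partial_k(F^{\alpha_t})\big)=\sum_{i,j}c_{ij}E_{ij},\qquad
\mathcal I:=\sum_k\operatorname{tr}\big(\partial_k(F^q)\;\partial_k\log F\big)=\sum_{i,j}c_{ij}I_{ij}.$$
The weights are symmetric. When $\lambda_j=\lambda_ie^{-y}$ with $y\ge0$, they are
$$E_{ij}=\lambda_i^{\alpha_t-1}\frac{1-e^{-\alpha_ty}}{1-e^{-y}},\qquad
I_{ij}=\lambda_i^{\alpha_t-1}\frac{(1-e^{-qy})\,y}{(1-e^{-y})^2}\le q\,\lambda_i^{\alpha_t-1}\frac y{1-e^{-y}},$$
with limits taken at $y=0$.

If $y\le2\log\Lambda$, then $\alpha_ty\le\eta$. The inequality $1-e^{-z}\ge z/(1+z)$ gives
$$I_{ij}\le\frac{q(1+\eta)}{\alpha_t}E_{ij}.$$

If $y>2\log\Lambda$, then $y/(e^y-1)\le e^{-y/2}\le1/\Lambda$, so
$$I_{ij}\le q\,\frac{\lambda_i^{\alpha_t}}{\lambda_j}\cdot\frac y{e^y-1}\le\frac{q\lambda_i^{\alpha_t}}{\Lambda\lambda_j}.$$
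By (9), these pairs and their transposes contribute at most $2q\operatorname{tr}F^q$. Therefore
$$\mathcal I\le\frac{q(1+\eta)}{\alpha_t}\,\mathcal E+2q\operatorname{tr}F^q .\tag{10}$$

*Step 3: interpolation.* Differentiating and integrating by parts,
$$\mathcal Z'=-q\,\mathbb E\mathcal E+\alpha_t'\,\mathbb E\operatorname{tr}(F^q\log F).$$
Apply Lemma 4 to $G=F^q$. Since $\mathbb EF^q\preceq2\,\mathbb EF\preceq4aI$,
$$\mathbb E\operatorname{tr}(F^q\log F)\le\frac{\log(4a)}q\,\mathcal Z+\frac12\,\mathbb E\mathcal I .$$
Insert (10). The terms in $\mathcal E$ cancel because $\alpha_t'=2\alpha_t/(1+\eta)$. Using $a\le1$ and $q\le1+\eta\le2$, we obtain
$$(\log\mathcal Z)'\le\alpha_t'\Big(q+\frac{\log(4a)}q\Big)\le\alpha_t'\Big(4+\frac{\log a}{1+\eta}\Big).$$
Integrate from $\eta$ to $t_1$. We have $\mathcal Z(\eta)\le4w$, and (8) gives $(\alpha-\alpha_\eta)/(1+\eta)\ge(1-\tau)\alpha$. Hence $\mathcal Z(t_1)\le4e^4\,w\,a^{(1-\tau)\alpha}$. ■

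## Appendix B. Proof of Theorem 3

Set $\beta=0$ in part (a), so that $t=\sqrt{2(1+\beta)\log N}$ in both parts. Below, $\eta\in(0,1)$ is an arbitrarily small constant.

### B.1 Single-task Cost

**Part (a).** Let $\lambda=N^{o(1)}$ be the largest eigenvalue of the kernel matrix. Since $\sum_{x'}k_X(x,x')^2\le\lambda$, greedy selection finds at least $N\eta^2/\lambda$ points with pairwise correlations at most $\eta$. Sudakov–Fernique comparison with independent variables of variance $1-\eta$, followed by $\eta\downarrow0$, gives $\mathbb E\max f\ge(1-o(1))t$.

Consider any policy with $T$ queries. The posterior mean at $x$ is a martingale with conditionally Gaussian increments. Their variances up to step $s$ sum to the variance reduction $q_s(x)\le1$, which is determined once the $s$-th query is chosen. Also,
$$\sum_xq_T(x)=\sum_x\phi_x^\top M_S\phi_x\le T\lambda .$$

Split the final posterior mean as $A_x+A'_x$, where $A_x$ collects the increments at steps with $q_s(x)\le\eta$. The exponential martingale gives, for $z>0$,
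$$\mathbb Ee^{zA_x}\le e^{\eta z^2/2},\qquad\mathbb E\big[e^{zA'_x}\mathbf 1\{q_T(x)>\eta\}\big]\le e^{z^2/2}\,\mathbb P(q_T(x)>\eta).$$
For the second bound, condition on the history just before the first observation with $q_s(x)>\eta$. If there is no such observation, then $A'_x=0$. At most $T\lambda/\eta$ points have $q_T(x)>\eta$. Summing over $x$ and optimizing $z$ in each bound yields
$$\mathbb Ef(\hat x)\le\sqrt{2\eta\log N}+\sqrt{2\log(1+T\lambda/\eta)} .\tag{11}$$
Thus regret $O(1)$ requires $T\ge N^{1-o(1)}$.

Conversely, query every point
$$s_0=1+\big\lceil32\sigma^2\log(2N)/\epsilon^2\big\rceil=N^{o(1)}$$
times. The best empirical mean has regret at most $2\sigma\sqrt{2\log(2N)/s_0}\le\epsilon/2$.

**Part (b).** By independence,
$$\mathbb E\max f-t\ge\pi_N(1-Ne^{-t^2/2})=(1-o(1))\pi_N .$$
The best recommendation improves on $t$ by at most the sum of $(f(x)-t)_+$ over the queried points. Each new point adds $\pi_N/N$ to this sum in expectation. So regret $o(\pi_N)$ requires $(1-o(1))N$ queries, and $N$ queries suffice.

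### B.2 Multi-task Cost

Fix a large integer $k$. First query every point in $k+1$ distinct tasks. Assigning these queries to tasks cyclically takes $\lceil(k+1)N/n\rceil$ rounds.

For task $i$, let the score $z(x)$ be the standardized sum of $k$ observations at $x$ from other tasks. Then $(f^i(x),z(x))$ is standard bivariate normal with correlation $\sqrt{\rho'}$, where
$$\rho'=\frac{k\rho^2}{1+\sigma^2+(k-1)\rho}\longrightarrow\rho\qquad(k\to\infty).$$

Shortlist the points with $z(x)\ge(1-\eta)\sqrt{\rho'}\,t$. The expected size of the list is at most
$$N_0=N^{1-(1+\beta)(1-\eta)^2\rho'}.$$
Discard the list if its size exceeds $1+N^\eta N_0$, which has probability at most $N^{-\eta}$. Given any value $f^i(x)\ge(1-\eta/2)t$, the point $x$ misses the threshold with probability at most
$$e^{-\rho'\eta^2t^2/8}\le N^{-c_0},\qquad c_0=\rho'\eta^2/4 .$$

In part (a), query each shortlisted point $s_0$ times and recommend the best empirical mean, or any point if the list is empty. Gaussian concentration gives $\max f^i\ge(1-c_0/4)t$ with probability $1-N^{-\Omega(1)}$. The expected number of points above this level is at most $N^{c_0/2}$. So, with probability $1-N^{-\Omega(1)}$, the list is kept and contains the maximizer. Since $\mathbb E\max_x f^i(x)^2=O(\log N)$, Cauchy–Schwarz bounds the regret by $\epsilon/2+N^{-\Omega(1)}\le\epsilon$.

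In part (b), query each shortlisted point once and recommend the best known value. Scores at other points are independent of $f^i(x)$. So, given any value $f^i(x)>t$, the point $x$ goes unqueried with probability at most $N^{-c_0}+N^{-\eta}$. For large $N$, the regret is therefore at most
$$(N^{-c_0}+N^{-\eta})\pi_N\le\pi_N/\log^2N.$$

In both parts the number of rounds is at most $\lceil(k+1)N/n\rceil+N^{\eta+o(1)}N_0$. Letting $k\to\infty$ and $\eta\downarrow0$ gives the upper bounds.

For the lower bounds, apply Theorem 1 with $T=T_{\rm MT}$, which is at least one in both parts. We have $L=O(\log N)$. Hence $\epsilon'=O(1)$ in part (a) and $\epsilon'=o(\pi_N)$ in part (b). By Appendix B.1, $Q=N^{1+o(1)}$ in both cases. Now use (2) and let $\tau\downarrow\rho$. ■
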